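\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs,dsfont}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\boldsymbol{\beta}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\1}{\mathds{1}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\trace}{trace}
\numberwithin{equation}{section}

\begin{document}

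\title{Poisson Regression with Unknown Slope on Massive Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A locally optimal subsample for Poisson regression can only be drawn when the slope is known.
We determine how to subsample without this knowledge, and what it costs.
For elliptically distributed covariates in dimension $d\ge3$ and every subsampling proportion $\alpha$, keeping the units with the largest Mahalanobis distance is exactly maximin $D$-efficient.
It is also Bayesian $D$-optimal for every invariant prior.
The bound on the dimension cannot be lowered.
For $\alpha\to0$, we find the best efficiency that can be guaranteed for all slopes, including the leading constant, in three settings: normal covariates, covariates on a smooth convex body, and a single log-concave covariate.
In the first two, the units of smallest halfspace depth attain it when $d\ge2$.
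For one covariate, the subsample is spread over a logarithmic scale instead.
Further, sampling by inverse depth gives a guarantee in the Loewner order for all log-concave covariates.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
In many large data sets the covariates are recorded for all units, while responses can be obtained for only a small share of them.
Optimal design theory can be used to choose this share.
For linear regression, \cite{wang2019} select units with extreme covariate values.
Building on the bounded designs of \cite{wynn1977} and \cite{fedorov1989}, \cite{glemser2023} show that for elliptical covariates the $D$-optimal choice consists of the units with the largest Mahalanobis distance.
For Poisson regression in one covariate, \cite{reuter2024} characterize the locally $D$-optimal subsampling designs.
These depend on the unknown slope.
Their numerical study shows that a wrong guess of the slope can be very costly, and that uniform, one-sided and two-sided subsampling all perform poorly for small subsampling proportions.
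This leaves open which subsample should be taken when the slope is unknown, and how good it can be.

The usual remedy is a pilot sample, see e.\,g.\ \cite{ai2021} and \cite{wangxi2026}.
It is not available when the responses arrive only after the selection is complete.
It also does not suffice when one subsample has to serve many response variables with different slopes.
Classical design theory treats such situations by Bayesian criteria \citep{chaloner1989} or by the maximin efficiency \citep{mueller1995,dette1997}.
Explicit solutions are rare, see \cite{imhof2001} for an exception, and \cite{braess2007} show that the solutions become arbitrarily complex as the parameter range grows.
\cite{radloff2018} find the locally optimal designs for Poisson regression on a ball and name maximin designs as a topic for further research.
For subdata selection, \citet[Appendix~B.3]{yang2026} mention robust and Bayesian bounded designs as possibilities, but do not derive them.

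Here we solve the maximin and the Bayesian subsampling problem for Poisson regression with $d\ge3$ elliptical covariates.
The solution is the optimal design of \emph{linear} regression, whatever the subsampling proportion, the radial distribution and the size of the slopes.
We then compute, for small subsampling proportions $\alpha$, the best efficiency that can be guaranteed for all slopes at once.
Uniform random subsampling guarantees only $\alpha$.
For normal covariates the best guarantee decays merely like a power of $1/\log(1/\alpha)$.
For covariates on a smooth convex body, which need not be symmetric, it is of order $\alpha^{(d-1)/(d+1)}$.
There the halfspace depth takes the role of the Mahalanobis distance.
For one covariate we obtain a formula for all log-concave distributions, which covers both examples of \cite{reuter2024}.

Section~\ref{sec:model} specifies the model.
Section~\ref{sec:design} contains the results that hold for every subsampling proportion.
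The limits for small proportions follow in Section~\ref{sec:efficiency}, together with examples, and Section~\ref{sec:discussion} concludes.
All proofs are collected in the appendix.

\section{Model Specification}\label{sec:model}
The data are independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a covariate vector $X$ in $\R^d$ and a count $Y$.
\begin{itemize}
\item[(A1)] Given $X$, the response $Y$ has a Poisson distribution with mean $\exp(\beta_0+\B^\top X)$.
\item[(A2)] The distribution $P$ of $X$ has a density $f_X$, and the slope $\B$ belongs to
\[
\BB=\{\B\in\R^d;\ \E(|X|^2\exp(\B^\top X))<\infty\}.
\]
\end{itemize}
Here $|\cdot|$ is the Euclidean norm.
For bounded or normal covariates, $\BB=\R^d$.
As in \cite{reuter2024}, the distribution $P$ is regarded as known.
We write $\f(x)=(1,x^\top)^\top$ for the regression function and abbreviate
\[
p=d+1,\qquad k=\frac{d-1}{2},\qquad \gamma=\frac{d-1}{d+1}=1-\frac2p .
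\]

\section{Subsampling Design}\label{sec:design}
A subsampling design with proportion $\alpha\in(0,1)$ is a measure $\xi$ of mass $\alpha$ with a density $f_\xi\le f_X$.
It is carried out by keeping unit $i$ with probability $f_\xi(X_i)/f_X(X_i)$.
Its information matrix and its $D$-criterion are
\[
\M(\xi,\B)=\int e^{\beta_0+\B^\top x}\,\f(x)\f(x)^\top\xi(\diff x),
\qquad
\Phi(\xi,\B)=\det(\M(\xi,\B))^{1/p}.
\]
The $D$-efficiency $\eff(\xi,\B)=\Phi(\xi,\B)/\sup_\eta\Phi(\eta,\B)$ compares $\xi$ with all subsampling designs $\eta$ of the same proportion.
A design is \emph{maximin} on $\Theta\subseteq\BB$ if it maximizes $\inf_{\B\in\Theta}\eff(\xi,\B)$.
It is \emph{Bayesian $D$-optimal} for a prior $\pi$ if it maximizes $\int\log\eff(\xi,\B)\,\pi(\diff\B)$.
The best guarantee without any knowledge of the slope is
\[
\EE(\alpha)=\sup_\xi\,\inf_{\B\in\BB}\,\eff(\xi,\B).
\]
Uniform random subsampling, $\xi=\alpha P$, shows that $\EE(\alpha)\ge\alpha$.
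So the bound $f_\xi\le f_X$ keeps the maximin problem meaningful even on an unbounded parameter set.

\begin{remark}\label{rem:equi}
The intercept enters $\Phi$ only through a factor that does not depend on the design.
The same is true of an affine transformation of the covariates, when the slope is transformed along with them.
Hence efficiencies may be computed in any affine coordinates and with $\beta_0=0$.
\end{remark}

The halfspace depth $\hd(x)$ of \cite{tukey1975} is the infimum of $P(H)$ over all closed halfspaces $H$ that contain $x$.
A \emph{depth design} $\xi^\circ$ keeps the proportion $\alpha$ of units with the smallest depth.
That is, $\xi^\circ$ is the restriction of $P$ to a set of probability $\alpha$ that lies between $\{\hd<\delta\}$ and $\{\hd\le\delta\}$ for some $\delta$.

Let $P$ be elliptical, so that $f_X(x)$ is a function of $(x-\mu)^\top\Sigma^{-1}(x-\mu)$.
Then the depth is a nonincreasing function of the Mahalanobis distance, and we take
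\begin{equation}\label{eq:maha}
f_{\xi^\circ}(x)=f_X(x)\,\1\{(x-\mu)^\top\Sigma^{-1}(x-\mu)\ge r^2\},
\end{equation}
where $r$ is chosen to give mass $\alpha$.
The set $\BB$ is a union of orbits $O_b=\{\B;\ \B^\top\Sigma\B=b^2\}$, $b\ge0$.
Let $\pi_b$ be the distribution on $O_b$ under which $\Sigma^{1/2}\B$ is uniform on the sphere of radius $b$.

\begin{theorem}\label{theo:exact}
Let \emph{(A1)} and \emph{(A2)} hold, let $P$ be elliptical with $d\ge3$, and let $0<\alpha<1$.
Then $\eff(\xi^\circ,\cdot)$ is constant on every orbit $O_b\subseteq\BB$, and every subsampling design $\xi\ne\xi^\circ$ of proportion $\alpha$ satisfies
\[
\int\eff(\xi,\B')\,\pi_b(\diff\B')<\eff(\xi^\circ,\B)\qquad\text{for }\B\in O_b .
\]
\end{theorem}

\begin{corollary}\label{cor:exact}
Under the conditions of Theorem~\ref{theo:exact}, the design $\xi^\circ$ is maximin on every union of orbits in $\BB$, in particular on $\BB$ itself.
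It is Bayesian $D$-optimal for every prior on $\BB$ that is a mixture of the $\pi_b$.
\end{corollary}

The case $b=0$ is the result of \cite{glemser2023} for linear regression.
For $b>0$, symmetry alone says only that the acceptance probability may be taken as a function of the Mahalanobis distance.
One would expect this function to depend on $b$, just as the locally optimal designs of \cite{reuter2024} use an inner interval that moves with the slope.
By Theorem~\ref{theo:exact} it does not.
The rule \eqref{eq:maha} needs neither responses nor a bound on the slope, and it ranks the units by means of $\mu$ and $\Sigma$ alone.

\begin{remark}\label{rem:two}
For $d=2$, Theorem~\ref{theo:exact} and Corollary~\ref{cor:exact} fail for some elliptical distributions.
There is, however, an absolute constant $t_*$ such that the conclusion of Theorem~\ref{theo:exact} holds for $d=2$ whenever $br\ge t_*$.
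\end{remark}

Without symmetry, the depth still yields a guarantee for every $\alpha$.
Let
\[
W=\E\frac{1}{\max(\alpha,\hd(X))},
\qquad
f_{\xi^\dagger}(x)=\frac{\alpha}{W}\,\frac{f_X(x)}{\max(\alpha,\hd(x))}.
\]
Because $W\ge1$, this defines a subsampling design $\xi^\dagger$.
Sampling in proportion to a worst-case importance is an idea from the construction of coresets \citep{langberg2010}.

\begin{theorem}\label{theo:universal}
Let \emph{(A1)} and \emph{(A2)} hold and let $f_X$ be log-concave.
For all $\B\in\BB$ and all subsampling designs $\eta$ of proportion $\alpha$,
\[
\M(\xi^\dagger,\B)\succeq\frac{1}{2500\,W}\,\M(\eta,\B)
\]
in the Loewner order.
For $d\ge2$, the product $W\alpha^{\gamma}$ is bounded by a constant that depends only on $d$.
\end{theorem}

The bound applies to all the usual design criteria at the same time.
The proof uses only that the intensity is monotone in the linear predictor.
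Theorem~\ref{theo:smooth} below shows that the order $\alpha^\gamma$ cannot be improved in the class of log-concave distributions.

\section{Efficiency}\label{sec:efficiency}
We now determine $\EE(\alpha)$ for $\alpha\to0$, with $P$ fixed and under (A1) and (A2).
The sign $\sim$ means that the ratio of both sides tends to one, and $L=\log(1/\alpha)$.

\begin{theorem}\label{theo:normal}
Let $X$ be normal and $d\ge2$. Then
\[
\EE(\alpha)\sim c_d\Big(\frac{\log L}{L}\Big)^{k},
\qquad
c_d=\frac{e^{p/2}\,\Gamma(d/2)\,(d\,k^d)^{1/p}}{2\sqrt\pi}.
\]
Also for $d=2$, the design \eqref{eq:maha} is exactly maximin on $\R^d$ for all sufficiently small $\alpha$.
\end{theorem}

For instance, $c_2\approx1.00$ and $c_3\approx2.43$.
Asymptotically, the worst case occurs when the linear predictor has standard deviation $\sqrt{2L}/\log L$.
In contrast, the worst-case efficiency of uniform random subsampling equals $\alpha$, because for very steep slopes a halfspace of probability $\alpha$ carries almost all information.

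For bounded covariates we need no symmetry, but the following condition.
\begin{itemize}
\item[(A3)] The density $f_X$ is continuous and positive on a convex body $K$ and vanishes outside. The boundary $\partial K$ is of class $C^2$ and has positive Gauss curvature $\kappa$.
\end{itemize}
The distribution will enter only through the weighted affine surface area
\[
\Omega=\int_{\partial K}\omega\diff S,\qquad \omega=\kappa^{1/p}f_X^{\gamma},
\]
where $S$ is the surface measure.
The remaining constant comes from a design problem on the paraboloid $\Pi=\{w=(y,z)\in\R^{d-1}\times\R;\ z\ge|y|^2/2\}$.
For a measure $\nu$ on $\R^{d-1}\times\R$, let
\begin{equation}\label{eq:N}
\N(\nu)=\int e^{-z}\,\f(w)\f(w)^\top\nu(\diff w),\qquad \varphi(\nu)=\det(\N(\nu))^{1/p}.
\end{equation}
Let $T_d$ be the supremum of $\varphi(\nu)/\nu(\Pi)^{2/p}$ over all finite measures $\nu\ne0$ on $\Pi$ with density at most one.
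It is positive and finite for $d\ge2$.

\begin{theorem}\label{theo:smooth}
Let $d\ge2$ and let \emph{(A3)} hold.
Then the depth design is asymptotically maximin, and
\[
\EE(\alpha)\sim\inf_{\B\in\R^d}\eff(\xi^\circ,\B)\sim\frac{(2\pi)^k\,k^{1/p}}{T_d\,\Omega}\;\alpha^{\gamma}.
\]
\end{theorem}

\begin{example}[uniform distribution on a convex body]
Here $\Omega$ is the affine surface area of $K$ divided by $\vol(K)^\gamma$.
By the affine isoperimetric inequality, this ratio is largest exactly for ellipsoids \citep[see][Section~10.5]{schneider2014}.
So among uniform distributions satisfying (A3), an unknown slope is most costly on an ellipsoid.
The rejected region is a convex floating body of $K$.
Its relation to the affine surface area is classical, see \cite{schuett1990} and the survey by \cite{nagy2019}.
\end{example}

For $d=1$, the depth design is the two-sided design of \cite{reuter2024}.
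It can be far from maximin: for the uniform distribution on $[0,1]$, its efficiency at the slope $-2L$ is $O(\alpha L)$.
To describe a better design, let $q_-$ and $q_+$ be the $\alpha$- and the $(1-\alpha)$-quantile of $X$, and set
\[
R=q_+-q_-,\qquad s_\pm=\frac{\alpha}{f_X(q_\pm)},\qquad \ell_\pm=\log\frac{R}{s_\pm},
\qquad E_0=\frac{e}{\sqrt{2\ell_-}+\sqrt{2\ell_+}}.
\]
Thus $s_\pm$ are the widths of the two tails, and $\ell_\pm$ count the scales between these widths and the range $R$.
With $t_-=x-q_-$, $t_+=q_+-x$ and $\varepsilon=\sqrt{E_0}$, let
\begin{equation}\label{eq:onedim}
g(x)=\varepsilon f_X(x)\,\1\{x\notin[q_-,q_+]\}
+\frac{(1-2\varepsilon)\,\alpha}{\sqrt{\ell_-}+\sqrt{\ell_+}}\sum_{\pm}\frac{\1\{e s_\pm\le t_\pm<R/2\}}{2\,t_\pm\sqrt{\log(t_\pm/s_\pm)}} .
\end{equation}

\begin{theorem}\label{theo:one}
Let $d=1$ and let $f_X$ be log-concave. Then $\ell_\pm\to\infty$ and $\EE(\alpha)\sim E_0$.
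For small $\alpha$ there are subsampling designs $\xi$ with $f_\xi\ge g$, and they all satisfy $\inf_{\B\in\BB}\eff(\xi,\B)\sim E_0$.
\end{theorem}

\cite{braess2007} spread support points evenly on a logarithmic scale to bound maximin criteria up to constants.
In \eqref{eq:onedim} the weights decrease along this scale, because the units near an end point inform about the intercept for all flatter slopes.

\begin{example}[uniform, exponential and normal distribution]
For a uniform covariate, $\ell_\pm\sim L$.
For an exponential covariate, $\ell_-\sim L$ and $\ell_+\sim\log L$.
For a normal covariate, $\ell_\pm\sim\log L$.
Table~\ref{tab} lists the resulting guarantees along with those for several covariates.
\end{example}

\begin{table}[h]
\caption{Best guaranteed $D$-efficiency as $\alpha\to0$, where $L=\log(1/\alpha)$}\label{tab}
\centering
\begin{tabular}{llll}\toprule
$d$ & distribution & $\EE(\alpha)\sim$ & design\\\midrule
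$1$ & uniform & $e/\sqrt{8L}$ & \eqref{eq:onedim}\\
$1$ & exponential & $e/\sqrt{2L}$ & \eqref{eq:onedim}\\
$1$ & normal & $e/\sqrt{8\log L}$ & \eqref{eq:onedim}\\
$\ge2$ & normal & $c_d\,(\log L/L)^{(d-1)/2}$ & depth design\\
$\ge2$ & as in (A3) & $(2\pi)^kk^{1/p}(T_d\,\Omega)^{-1}\alpha^{(d-1)/(d+1)}$ & depth design\\\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:discussion}
Selecting extreme units can fail badly for Poisson regression in one covariate, but it is the right strategy in the multivariate settings studied here.
The reason is geometric.
A steep slope calls for units whose linear predictors lie a moderate distance below the maximum.
On a line, these are interior points whose position depends on the slope.
In higher dimensions, the curved outer layer of the data contains such units for every slope.

Our results concern selection in one stage, and $\EE(\alpha)$ measures what can be lost by forgoing a pilot sample.
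The limits that involve logarithms are approached slowly and should not be used as numerical approximations for moderate $\alpha$.
Theorems~\ref{theo:exact} and~\ref{theo:universal} are free of this restriction.
We have not determined the maximin design for all elliptical distributions in the plane, nor the asymptotics of $\EE(\alpha)$ on polytopes.

\appendix
\section{Proofs}
Throughout, $\beta_0=0$, and $c,C$ are positive constants that may change from line to line.
To bound an infimum over $\B$ as $\alpha\to0$, we consider an arbitrary sequence of pairs $(\alpha,\B)$ and pass to subsequences whenever convenient.
The constants do not vary along the sequence.

The criteria $\Phi$ and $\varphi$ are increasing, homogeneous and concave functions of the measure.
For $\N\succeq0$ and $\N_0\succ0$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\det(\N)^{1/p}\le\det(\N_0)^{1/p}\,\trace(\N_0^{-1}\N)/p .
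\end{equation}
We will often use affine coordinates $w=(y,z)$ in which the intensity is proportional to $e^{-z}$.
By Remark~\ref{rem:equi}, efficiencies are then ratios of values of $\varphi$ from \eqref{eq:N}.
We write $h=z-|y|^2/2$, so that $\Pi=\{h\ge0\}$.
For $d=1$ there is no $y$, and $\Pi=[0,\infty)$.

For $d\ge2$, let $\nu_\partial$ be the image of Lebesgue measure under $y\mapsto(y,|y|^2/2)$.
The measure $e^{-z}\nu_\partial$ has mass $(2\pi)^k$.
After normalization, $y$ is standard normal, and $z$ has mean and variance $k$ and is uncorrelated with $y$.
So the criterion and the sensitivity function $e^{-z}\f^\top\N(\nu_\partial)^{-1}\f$ are
\begin{equation}\label{eq:B}
B:=\varphi(\nu_\partial)=(2\pi)^kk^{1/p},\qquad
\psi_\partial(w)=(2\pi)^{-k}e^{-z}\big(1+|y|^2+(z-k)^2/k\big).
\end{equation}
Let $\sigma_t$ be the uniform distribution on the sphere of radius $t$ in $\R^d$, let $S_d=2\pi^{d/2}/\Gamma(d/2)$, and write $x=(x_1,x')$.
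In the coordinates $z=t-x_1$, $y=x'/\sqrt t$, this sphere has the equation $|y|^2/2=z-z^2/(2t)$.
Laplace's method yields
\begin{equation}\label{eq:laplace}
\N(S_d\,t^k\sigma_t)\to\N(\nu_\partial)\qquad(t\to\infty).
\end{equation}
By \emph{tilting} a measure we mean multiplying it by $e^{x_1}$ and normalizing.
By \eqref{eq:laplace}, under the tilted $\sigma_t$ the coordinate $x_1$ has mean $t-k+o(1)$ and variance $k+o(1)$.

The first lemma is the place where the condition $d\ge3$ arises.

\begin{lemma}\label{lem:var}
Let $d\ge3$ and let $\xi\neq0$ be a rotation invariant measure with a density and with $\int|x|^2e^{x_1}\diff\xi<\infty$.
Let $m$ and $v$ be the mean and the variance of $x_1$ under the tilted $\xi$.
Then $m>0$ and
\[
(\tilde m-m)^2+v\,(1+2\tilde m/m)>2\qquad\text{for all }\tilde m\ge2 .
\]
\end{lemma}
\begin{proof}
Under $\sigma_t$, the coordinate $x_1$ has a density proportional to $(t^2-x_1^2)^{(d-3)/2}$ on $(-t,t)$.
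As $d\ge3$, this density is nonincreasing in $|x_1|$, so it is a mixture of uniform densities on intervals $[-s,s]$.
Hence, under the tilted $\xi$, the law of $x_1$ is a mixture of tilted uniform distributions with a random half-length $s>0$.
Each of these has mean
\[
a(s)=s\coth s-1=\sum_{j\ge1}\frac{2s^2}{s^2+\pi^2j^2}
\]
and second moment $s^2-2a(s)$.
Thus $m=\E a(s)>0$.
Define $t$ by $a(t)=m$.
The series shows that $a$ is increasing and concave as a function of $s^2$.
So $\E s^2\ge t^2$ by Jensen's inequality, and
\[
v=\E s^2-2m-m^2\ge t^2-2m-m^2=1-t^2/\sinh^2t .
\]

Let $m\le2$.
Lazarevi\'c's inequality $\sinh^3t>t^3\cosh t$, which follows by comparing power series, gives $v>1-\tanh(t)/t=m/(m+1)$.
Therefore $v(1+2\tilde m/m)>(m+4)/(m+1)\ge2$.

Let $m>2$.
Then $t>2.5$, and $v>0.8$ because $\sinh2.5>6$.
With $x=\tilde m-m$, the left-hand side of the assertion is at least
$x^2+1.6\,x/m+2.4\ge2.4-0.64/m^2>2$.
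\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:exact}]
By Remark~\ref{rem:equi}, we may assume $\mu=0$ and $\Sigma=\mathbf I$, and also $b=1$ unless $b=0$.
By rotation invariance, $\Phi(\xi^\circ,\cdot)$ and $\sup_\eta\Phi(\eta,\cdot)$ are constant on $O_b$.
Consider the sensitivity function $\psi(x,\B)=e^{\B^\top x}\f(x)^\top\M(\xi^\circ,\B)^{-1}\f(x)$.
Its $\pi_b$-average is a $P$-integrable function $\bar\psi(|x|)$ of the radius, and $\int\bar\psi\diff\xi^\circ=p$.
By \eqref{eq:amgm},
\[
\int\Phi(\xi,\B')\,\pi_b(\diff\B')\le\frac{\Phi(\xi^\circ,\B)}{p}\int\bar\psi\diff\xi .
\]
Suppose that $\bar\psi$ is strictly increasing.
Then $(\bar\psi(|x|)-\bar\psi(r))(f_{\xi^\circ}(x)-f_\xi(x))\ge0$, with strict inequality on a set of positive measure.
Since $\xi$ and $\xi^\circ$ have the same mass, $\int\bar\psi\diff\xi<p$, and the theorem follows.

It remains to prove this monotonicity.
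For $b=0$ we have $\bar\psi(t)=1/\alpha+ct^2$.
Let $b=1$.
Then $\bar\psi(t)$ is also the $\sigma_t$-average of $\psi(\cdot,\mathbf e_1)$, where $\mathbf e_1$ is the first unit vector.
Put $\vartheta=t\,\mathrm d/\mathrm dt$ and
\[
\Lambda_d(t)=\int e^{x_1}\diff\sigma_t=\sum_{j\ge0}\frac{\Gamma(d/2)\,(t/2)^{2j}}{j!\,\Gamma(j+d/2)} .
\]
For $j\ge2$ we have
\[
\int x_1e^{x_1}\diff\sigma_t=\int x_j^2e^{x_1}\diff\sigma_t=\vartheta\Lambda_d,
\qquad
\int x_1^2e^{x_1}\diff\sigma_t=\vartheta(\vartheta-1)\Lambda_d .
\]
The first equality holds because $(x_j\partial_1-x_1\partial_j)(x_je^{x_1})$ integrates to zero by rotation invariance.

Let $Z=\int e^{x_1}\diff\xi^\circ$, and let $m$ and $v$ be the mean and the variance of $x_1$ under the tilted $\xi^\circ$.
Under this distribution, all coordinates are uncorrelated, and $x_2,\dots,x_d$ have mean zero and variance $m$.
So $Z\psi(x,\mathbf e_1)=e^{x_1}(1+(x_1-m)^2/v+|x'|^2/m)$, and averaging gives
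\[
Zv\,\bar\psi=Q(\vartheta)\Lambda_d,\qquad
Q(\vartheta)=v+\vartheta(\vartheta-1)-2m\vartheta+m^2+(d-1)\frac vm\,\vartheta .
\]
The series shows that $\vartheta\Lambda_d=t^2\Lambda_{d+2}/d$.
Hence
\[
Zv\,\vartheta\bar\psi=Q(\vartheta)\big(t^2\Lambda_{d+2}/d\big)=\frac{t^2}{d}\,Q(\vartheta+2)\Lambda_{d+2}.
\]
Let $U$ be the first coordinate under the tilted uniform distribution on the sphere of radius $t$ in $\R^{d+2}$, and put $\tilde m=\E U+2\ge2$.
Applied to $\Lambda_{d+2}$, the operators $\vartheta$ and $\vartheta(\vartheta-1)$ produce the factors $\E U$ and $\E U^2$.
With $(\vartheta+2)(\vartheta+1)=\vartheta(\vartheta-1)+4\vartheta+2$ we obtain
\begin{equation}\label{eq:derivative}
\bar\psi'(t)=\frac{t\,\Lambda_{d+2}(t)}{d\,Zv}\Big[(\tilde m-m)^2+\Var U+v\Big(1+(d-1)\frac{\tilde m}{m}\Big)-2\Big].
\end{equation}
This identity holds for all $d\ge2$.
For $d\ge3$, the bracket is positive by Lemma~\ref{lem:var}.
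\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
On each orbit, the infimum and the geometric mean of $\eff(\xi,\cdot)$ are at most its arithmetic mean under $\pi_b$.
Apply Theorem~\ref{theo:exact} orbit by orbit.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:two}]
Let $d=2$ and rescale to $b=1$.
Then $\xi^\circ$ is a mixture of the $\sigma_t$ over radii that are at least the original value of $br$.
As $br\to\infty$, \eqref{eq:laplace} gives $m\to\infty$ and $v\ge1/2-o(1)$, uniformly in $P$.
The bracket in \eqref{eq:derivative} is positive if $|\tilde m-m|\ge\sqrt2$.
Otherwise $\tilde m/m\to1$ and $t\ge\tilde m-2\to\infty$, so that $\Var U\to3/2$ by \eqref{eq:laplace} in dimension four.
The bracket is then at least $1/2-o(1)$.
Hence $\bar\psi$ is strictly increasing once $br$ is large enough.

For the counterexample, let $P$ be rotation invariant with mass $1-\varepsilon$ on a thin ring of radius $2.6$ and mass $\varepsilon$ on a small disc around the origin.
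Let $\alpha=1-\varepsilon/2$ and $b=1$.
For small $\varepsilon$, the values of $m$ and $v$ are close to those of $\sigma_{2.6}$.
The series for $\Lambda_2$ gives $m\approx2.016$ and $v\approx0.679$.
For small $t$, the bracket in \eqref{eq:derivative} is close to $(2-m)^2+v(1+2/m)-2\approx-0.65$.
So $\bar\psi$ decreases on the disc.
The design $\xi^\circ$ keeps the outer half of the disc.
Let $\eta$ keep the inner half instead.
Then $\int\bar\psi\diff\eta>p$, so $\Phi$ has a positive derivative at $\xi^\circ$ in the direction of $\eta$.
As both designs are rotation invariant, some convex combination of them is better than $\xi^\circ$ on all of $O_1$.
\end{proof}

The next proof uses three known facts.
Under a log-concave distribution, every halfspace that contains the mean has probability at least $1/e$.
A log-concave density on $\R$ with standard deviation $\varsigma$ is at most $1/\varsigma$ \citep[for both, see][Section~5]{lovasz2007}.
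Under the uniform distribution on a convex body in $\R^d$, the points of depth at most $t$ have probability at most $C_dt^{2/p}$, where $C_d$ depends only on $d$ \citep{barany1988,barany2008}.

\begin{proof}[Proof of Theorem~\ref{theo:universal}]
Write $\M(x)=e^{\B^\top x}\f(x)\f(x)^\top$ and
\[
\M_*=\int\frac{\M(x)}{\max(\alpha,\hd(x))}\,P(\diff x)=\frac W\alpha\,\M(\xi^\dagger,\B).
\]
Fix $x$ with $\hd(x)\ge\alpha$.
The function $a\mapsto\E(1+a^\top(X-x))_+$ is differentiable, and it is coercive because $\hd(x)>0$.
At a minimizer $a$ its gradient vanishes.
This means that the log-concave distribution $P_H=P(\,\cdot\mid H)$ has mean $x$, where $H=\{y;\ 1+a^\top(y-x)\ge0\}$.
(This representation underlies the zonoid regions of \citealp{koshevoy1997}.)
The set $H$ is a halfspace or $\R^d$, and it contains $x$.
So $\max(\alpha,\hd(y))\le P(H)$ for $y\in H$, and $\M_*\succeq\int\M(y)\,P_H(\diff y)$.

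Let $l$ be an affine function with $l(x)=1$ and with standard deviation $\varsigma$ under $P_H$.
The density bound and Chebyshev's inequality give
\[
P_H(|l|\le1/17)\le\min\{2/(17\varsigma),\,(17\varsigma/16)^2\}\le1/4 .
\]
Further, $\B^\top y\ge\B^\top x$ holds with $P_H$-probability at least $1/e$. Thus
\[
\int e^{\B^\top y}\,l(y)^2\,P_H(\diff y)\ge e^{\B^\top x}\,\frac{1/e-1/4}{17^2}\ge\frac{e^{\B^\top x}}{2499}.
\]
By homogeneity in $l$, this shows $\M(x)\preceq2499\,\M_*$.
On $\{\hd<\alpha\}$ we use $\eta\le P$, so this set contributes at most $\alpha\M_*$ to $\M(\eta,\B)$.
Altogether $\M(\eta,\B)\preceq2500\,\alpha\M_*$, which is the first claim.

For the second claim, take $f_X$ upper semicontinuous with maximum $F$.
For $j\ge1$, let $K_j=\{f_X\ge Fe^{-j}\}$, let $U_j$ be the uniform distribution on $K_j$, and let $a_j=Fe^{-j}\vol(K_j)$.
By log-concavity, $K_j$ lies in the dilation of $K_1$ by the factor $j$ about a mode.
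Since $a_1\le1$, we get $a_j\le e^{1-j}j^d$.
We have $P\ge a_jU_j$, so $\hd$ is at least $a_j$ times the depth under $U_j$.
Also $P\le ea_jU_j$ on $K_j\setminus K_{j-1}$, where $K_0=\emptyset$.
For $d\ge2$ it follows that
\[
P(\hd\le t)\le\sum_jea_jC_d(t/a_j)^{2/p}=eC_d\,t^{2/p}\sum_ja_j^{\gamma}\le C_d'\,t^{2/p}.
\]
Hence $W=1+\int_\alpha^1P(\hd\le t)\,t^{-2}\diff t\le1+C_d'\alpha^{-\gamma}/\gamma$.
\end{proof}

The second lemma gives the locally optimal value when the density bound acts like a hard boundary.
The measure $\nu_0$ in its proof is the limit, for steep slopes, of the design of \cite{radloff2018} on the ball.

\begin{lemma}\label{lem:local}
Let $G=e^{-1}(d\,k^{d-1})^{-1/p}$ for $d\ge2$ and $G=e^{-1}$ for $d=1$.
For a sequence of measures $\lambda$ with densities, let $\varphi^*$ be the supremum of $\varphi(\nu)$ over all probability measures $\nu\le\lambda$.
\begin{itemize}
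\item[(i)] If $\int_{h<-\varepsilon}e^{-z}(1+|w|^2)\diff\lambda\to0$ for every $\varepsilon>0$, then $\limsup\varphi^*\le G$.
\item[(ii)] If the densities tend to infinity uniformly on compact subsets of the interior of $\Pi$, then $\liminf\varphi^*\ge G$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $z_0=p/d$.
Let $\nu_0$ have mass $1/p$ at the origin and mass $d/p$ uniformly on $\{z=z_0,\ |y|^2=2z_0\}$, or at the point $z_0$ if $d=1$.
Direct computation gives $\varphi(\nu_0)=G$.
With $s=z/z_0$, the sensitivity function of $\nu_0$ is
\[
\psi_0(w)=p\,e^{-z}\Big[(1-s)^2+\frac{e^{z_0}}{d}\Big(s^2+(d-1)\frac{|y|^2}{2z_0}\Big)\Big].
\]
On $\Pi$, the bracket is at most $q(s)=(1-s)^2+e^{z_0}(s^2+(d-1)s)/d$.
This quadratic interpolates $e^{z_0s}$ at $0$ and, together with the derivative, at $1$.
The interpolation error $e^{z_0s}-q(s)$ therefore has the sign of $s(s-1)^2$.
So $\psi_0\le p$ on $\Pi$.

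The function $\psi_0$ is continuous and vanishes at infinity within $\{h\ge-1\}$.
Hence its supremum over $\{h\ge-\varepsilon\}$ tends to $p$ as $\varepsilon\to0$.
Now (i) follows from \eqref{eq:amgm} with $\N_0=\N(\nu_0)$, because $\psi_0\le Ce^{-z}(1+|w|^2)$.
For (ii), approximate $\nu_0$ by probability measures with bounded densities and compact supports in the interior of $\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:normal}]
Let $X$ be standard normal and $\B=b\,\mathbf e_1$, $b\ge0$.
Define $u$ by $P(x_1>u)=\alpha$, and recall that $P(|x|>r)=\alpha$.
Both $u^{-1}e^{-u^2/2}$ and $r^{d-2}e^{-r^2/2}$ are of exact order $\alpha$. Hence
\[
u^2\sim r^2\sim2L,\qquad \Delta:=r-u\sim2k\,(\log u)/u .
\]
Under $\xi^\circ/\alpha$, the overshoot $r(|x|-r)$ exceeds $s$ with probability at most $e^{-s/2}$ when $\alpha$ is small.
We compute $\inf_b\eff(\xi^\circ,b\,\mathbf e_1)$.
The claimed value is $u^{-2k+o(1)}$.
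Put $\theta=b/u$.

\emph{Case 1: $bu$ is bounded.}
Use the coordinates $x/u$.
In them, $\xi^\circ/\alpha$ tends to $\sigma_1$, so its information matrix is at least $c\,\mathbf I$.
The trace $e^{bx_1}(1+|x|^2/u^2)$ of the elemental information is at most $e^{b|x|}(1+|x|^2/u^2)$.
This function increases with $|x|$, so its integral is largest under $\xi^\circ$, where it is at most $C\alpha$.
The efficiency is therefore bounded away from zero.

\emph{Case 2: $bu\to\infty$ and $\theta\le3/4$.}
Use the coordinates $z=b(u-x_1)$, $y=\sqrt\theta\,x'$.
For $\rho\ge r$, they differ from the coordinates $b(\rho-x_1)$, $\sqrt{b/\rho}\,x'$ by a shift of $z$ and a scaling of $y$.
So \eqref{eq:laplace} with $t=b\rho$ gives, uniformly in $\rho\ge r$,
\[
\varphi(\sigma_\rho)\sim\frac{B}{S_d}\,e^{b(\rho-u)}(b\rho)^{-k}(\rho/u)^{\gamma}.
\]
As $e^tt^{-k}$ increases for $t\ge k$, concavity of $\varphi$ yields
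\begin{equation}\label{eq:shell}
\varphi(\xi^\circ/\alpha)\ge(1-o(1))\,\frac{B}{S_d}\,e^{b\Delta}(bu)^{-k}.
\end{equation}
If $\theta\to0$, both sides are asymptotically equal.
Indeed, $b(|x|-r)$ then tends to zero under $\xi^\circ/\alpha$, with bounded exponential moments of every fixed order.
In the coordinates belonging to the radius $r$, the matrix $S_d(br)^k\N(\sigma_\rho)$ tends to $\N(\nu_\partial)$ when $b(\rho-r)\to0$, and its entries are at most $Ce^{2b(\rho-r)}$.
So its average over $\rho$ tends to $\N(\nu_\partial)$.

The competing designs, divided by $\alpha$, are the probability measures below $\lambda=P/\alpha$.
In the coordinates $(y,z)$, this measure has the density
\[
c_\alpha\,\theta^{-k-1}\exp\big(h/\theta-z^2/(2b^2)\big),\qquad c_\alpha\to(2\pi)^{-k}.
\]
Substituting $z=h+|y|^2/2$ and integrating over $y$, we get
\[
\int_{h<-\varepsilon}e^{-z}(1+|w|^2)\diff\lambda\le C\theta^{-k-1}\int_\varepsilon^\infty(1+t^2)\,e^{-t(1/\theta-1)}\diff t .
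\]
For fixed $\varepsilon$, this is bounded in $\theta\le3/4$ and tends to zero with $\theta$.
Since $e^{-z}(1+|w|^2)$ is bounded on $\{h\ge-1\}$, we have $\varphi^*\le C$.
If $\theta\ge\theta_0>0$, then by \eqref{eq:shell} the efficiency is at least $u^{2k\theta_0-2k-o(1)}$, which is of larger order than the claimed value.
If $\theta\to0$, Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:normaleff}
\eff(\xi^\circ,b\,\mathbf e_1)\ge(1-o(1))\,\frac{B}{S_dG}\,e^{b\Delta}(bu)^{-k},
\end{equation}
with asymptotic equality if also $b\to\infty$.
The function $e^{b\Delta}(bu)^{-k}$ is smallest at $b=k/\Delta\sim u/(2\log u)$, where indeed $\theta\to0$ and $b\to\infty$.
Its minimum is $(e\Delta/(ku))^k\sim(e\log L/(2L))^k$.
Finally, $(e/2)^kB/(S_dG)=c_d$.

\emph{Case 3: $\theta>3/4$.}
The design $\xi^\circ$ contains $P$ on $\{x_1\ge r\}$.
With $t=r-b$ and a standard normal variable $Z$, this gives
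\[
\Phi(\xi^\circ,\B)\ge e^{b^2/2}\Pr(Z>t)\Var(Z\mid Z>t)^{1/p}.
\]
The full data have $\Phi(P,\B)=e^{b^2/2}$.
So the efficiency is bounded away from zero for $b\ge u-1$.

For $b<u-1$, the last display is at least $c\,e^{(b^2-t^2)/2}\,t^{-1-2/p}$.
With $s=x_1-u$, \eqref{eq:amgm} shows that every design $\eta$ satisfies
\[
\Phi(\eta,\B)\le e^{bu}\int e^{bs}(1+s^2+|x'|^2)\diff\eta .
\]
On $\{s\le-|x'|^2/(2u)\}$ the integrand is bounded, so this set contributes at most $C\alpha\le Ce^{-u^2/2}/u$ to the integral.
On the complement we use $f_\eta\le f_X\le Ce^{-u^2/2-us-|x'|^2/2}$.
Integrating first over $s$, we bound its contribution by
\[
\frac{Ce^{-u^2/2}}{u-b}\int(1+|x'|^4)\,e^{-\theta|x'|^2/2}\diff x' .
\]
Hence $\Phi(\eta,\B)\le Ce^{(b^2-(u-b)^2)/2}/(u-b)$.
Since $t=u-b+\Delta$ and $1<u-b<u/4$, the efficiency is at least
\[
c\,e^{-\Delta u/4}u^{-2/p}=u^{-k/2-2/p-o(1)} .
\]
This is of larger order than the claimed value, because $kp\ge3/2$ implies $k/2+2/p<2k$.

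The three cases show that $\inf_{\B}\eff(\xi^\circ,\B)\sim c_d(\log L/L)^k$.
For $d\ge3$, this infimum equals $\EE(\alpha)$ by Corollary~\ref{cor:exact}.
For $d=2$ and small $\alpha$, Case~1 shows that it equals the infimum over the orbits with $br\ge t_*$.
On these orbits no design does better, by Remark~\ref{rem:two}.
So $\xi^\circ$ is maximin in this case as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:smooth}]
For a unit vector $v$, let $x_v\in\partial K$ be the point with outer normal $v$, and let $A_v$ be the second fundamental form there.
We evaluate $\kappa=\det A_v$, $f_X$ and $\omega$ at $x_v$.
By Blaschke's rolling theorem \citep[Section~3.2]{schneider2014}, there are two radii, not depending on $v$, such that $K$ contains a ball of the smaller radius $\varrho$ and lies in a ball of the larger radius, both touching $\partial K$ at $x_v$.
A point of $K$ at distance $t<\varrho$ from $\partial K$ has a unique representation $x=x_{v_0}-tv_0$.
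The inner ball at $x_{v_0}$ gives
\begin{equation}\label{eq:roll}
v^\top(x_v-x)\ge t+(\varrho-t)\,|v-v_0|^2/2\qquad\text{for all unit vectors }v .
\end{equation}

\emph{Step 1: the locally optimal value.}
For $\B=bv$, use the coordinates
\[
z=b\,v^\top(x_v-x),\qquad y=\sqrt b\,A_v^{1/2}\,(x-x_v)_{v^\perp},
\]
where the subscript denotes the projection onto $v^\perp\cong\R^{d-1}$.
Put $a=f_X\,b^{-p/2}\kappa^{-1/2}$ and $m=\alpha/a$. Then
\begin{equation}\label{eq:scale}
b^k\kappa^{1/2}=(m/\alpha)^\gamma\,\omega .
\end{equation}
In these coordinates, the density of $P/a$ is bounded, and it vanishes outside $\{z\ge c|y|^2\}$ because of the outer ball.
As $b\to\infty$, it tends to $\1_\Pi$ off $\partial\Pi$, uniformly in $v$.
So it converges in $L^1$ with the weight $e^{-z}(1+|w|^2)$.

Let $J(m)$ be the supremum of $\varphi(\nu)$ over measures on $\Pi$ with density at most one and mass at most $m$.
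The function $J$ is concave and $0<J(m)\le C\min(m,1)$.
As $2/p<1$, the supremum $T_d=\sup_mm^{-2/p}J(m)$ is finite and is attained at some $m_*\in(0,\infty)$.
Let $\varphi^*_{\B}$ be the supremum of $\varphi(\eta)$ over all subsampling designs.
Truncating a density at the density of $P/a$, or at $\1_\Pi$, passes between the two problems and changes $\N$ by $o(1)$.
Hence, for $b\to\infty$ and uniformly in $v$,
\begin{equation}\label{eq:oracle}
\varphi^*_{\B}\le Ca\min(m,1),\qquad\text{and}\qquad
\varphi^*_{\B}\sim aJ(m_0)\quad\text{if }m\to m_0\in(0,\infty).
\end{equation}
In particular, $\varphi^*_{\B}\le(1+o(1))\,T_d\,a\,m^{2/p}=(1+o(1))\,T_d\,\alpha\,m^{-\gamma}$, whatever the limit of $m$ in $[0,\infty]$.

\emph{Step 2: the shape of the depth design.}
By Step~1 with $b=1/t$, the cap of height $t$ with normal $v$ has probability $(1+o(1))Vf_X\kappa^{-1/2}t^{p/2}$ as $t\to0$, where $V=\vol(\Pi\cap\{z\le1\})$.
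The depth of $x_v-tv$ has the same asymptotics, uniformly in $v$.
Indeed, by \eqref{eq:roll} every cap containing this point has height at least $t$, and its probability can only be small if its normal is close to $v$.
On compact subsets of the interior of $K$, the depth is bounded away from zero.
So $\xi^\circ$ is the restriction of $P$ to a set between two boundary layers whose thicknesses at $x_v$ are $(1\pm o(1))\,\tau(v)$, with $\tau$ proportional to $\kappa^{1/p}f_X^{-2/p}=\omega/f_X$.
The total mass $\alpha$ gives $\tau=\alpha\omega/(\Omega f_X)$.

\emph{Step 3: the efficiency of the depth design.}
If $b$ is bounded, the efficiency stays away from zero.
This is because $\xi^\circ/\alpha$ tends to $\omega\diff S/\Omega$, which has nonsingular information, while every design has $\Phi\le C\alpha$.
If $b\alpha\ge c$, then $\xi^\circ$ contains $P$ on a cap $\{z\le c'\}$.
Then $\varphi(\xi^\circ)\ge c''a$, and the efficiency stays away from zero by \eqref{eq:oracle}.

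Now let $b\to\infty$ and $b\alpha\to0$.
In the local coordinates, the thickness of the layer tends to zero, and $b^k\kappa^{1/2}\diff S$ tends to $\nu_\partial$ on compact sets.
Restricting $\xi^\circ$ to large compact sets and using \eqref{eq:scale}, we obtain
\[
\varphi(\xi^\circ)\ge(1-o(1))\,\frac{\alpha\,\omega B}{\Omega\,b^k\kappa^{1/2}}=(1-o(1))\,\frac{B}{\Omega}\,\alpha^{1+\gamma}m^{-\gamma}.
\]
Together with Step~1, this shows $\inf_{\B}\eff(\xi^\circ,\B)\ge(1-o(1))\,B\alpha^\gamma/(T_d\Omega)$.

\emph{Step 4: no design does better.}
For each $v$, choose $b=b(v)$ such that $m=m_*$.
Then $\alpha^{2/p}b(v)$ is a continuous positive function of $v$ that does not depend on $\alpha$.
Let $w_v(x)$ be the corresponding coordinates of $x$, and let
\[
I(x)=\int_{\partial K}\psi_\partial(w_v(x))\,b(v)^k\kappa^{1/2}\diff S(x_v).
\]
We claim that $\sup_{x\in K}I(x)\le p+o(1)$.

On $K$ we have $\psi_\partial\le Ce^{-z/2}$.
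So $I(x)\to0$ uniformly for points at distance at least $\varrho/2$ from $\partial K$.
Let $x=x_{v_0}-tv_0$ with $t<\varrho/2$, and put $b_0=b(v_0)$.
By \eqref{eq:roll}, the integrand is at most $Cb_0^k\exp(-cb_0t-cb_0|v-v_0|^2)$.
Hence $I(x)\to0$ if $b_0t\to\infty$, and we may assume that $b_0t\to h<\infty$.
By the same bound, it suffices to integrate over ranges where $\sqrt{b_0}\,|v-v_0|$ is bounded.
There we parametrize $x_v$ by its coordinate $\tilde y$ in the system belonging to $v_0$.
By continuity of $b(v)/b_0$ and of $A_v$, the measure $b(v)^k\kappa^{1/2}\diff S$ becomes $(1+o(1))\diff\tilde y$.
Moreover, $w_v(x)=(y,z)$ satisfies $|y|^2=|\tilde y|^2+o(1)$ and $z=h+|\tilde y|^2/2+o(1)$.
With \eqref{eq:B} we get
\[
I(x)\to e^{-h}(p+h^2/k)\le p ,
\]
since $kp\ge1$ and $e^h\ge1+h^2$ for $h\ge0$. This proves the claim.

Let $\xi$ be any design and let $\varphi_v(\xi)$ be its criterion in the coordinates $w_v$.
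By \eqref{eq:amgm}, we have $\varphi_v(\xi)\le(B/p)\int\psi_\partial(w_v(x))\,\xi(\diff x)$.
The claim and \eqref{eq:scale} give
\[
(m_*/\alpha)^\gamma\int_{\partial K}\varphi_v(\xi)\,\omega\diff S\le(1+o(1))\,B\alpha .
\]
By \eqref{eq:oracle}, $\varphi^*_{b(v)v}\sim T_d\,\alpha\,m_*^{-\gamma}$ uniformly in $v$.
So the average of $\eff(\xi,b(v)v)$ under $\omega\diff S/\Omega$ is at most $(1+o(1))B\alpha^\gamma/(T_d\Omega)$, uniformly in $\xi$.
This matches Step~3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:one}]
Let $F$ be the distribution function of $X$.
For log-concave $f_X$, the functions $F$ and $1-F$ are log-concave, and $f_X\circ F^{-1}$ is concave on $(0,1)$ \citep[see][]{bobkov1996}.
We argue on the left tail, with $s=s_-$ and $t=x-q_-$; the right tail is symmetric.
By concavity, $f_X(F^{-1}(u))\le u/s$ for $u\ge\alpha$.
Hence $R\ge s\int_\alpha^{1/2}\diff u/u$, and $A:=R/s\to\infty$.
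So $\ell_\pm\to\infty$ and $E_0\to0$.
For small $\alpha$ we have
\begin{gather}
F(q_--ys)\le\alpha e^{-y}\quad(y\ge0),\qquad f_X(x)\le2\alpha/s\quad(x\le q_-),\label{eq:tail}\\
t\,f_X(q_-+t)/\alpha\ge\min\{t/(es),\ \sqrt A/\log A\}\qquad(0<t\le R/2).\label{eq:inner}
\end{gather}
The bounds \eqref{eq:tail} follow from the concavity of $\log F$ and of $f_X\circ F^{-1}$.
For \eqref{eq:inner}, interpolate $\log f_X$ between $q_-$ and $q_+$ and use $s_+\le R$.
This bounds the left-hand side from below by $(t/R)A^{1-t/R}$.
Then distinguish whether $t/R\le1/\log A$ or not.

By \eqref{eq:inner}, we have $g\le f_X$.
The two summands in \eqref{eq:onedim} have integrals at most $\sqrt{\ell_\pm}$, so $\int g\le\alpha$.
Thus $g$ can be filled up to the density of a design $\xi$.

\emph{Step 1: the efficiency of $\xi$.}
By symmetry, it suffices to consider slopes $-b$ with $b\ge0$.

Let $bs\to0$ and $bR\to\infty$, and use the coordinate $z=bt$.
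By \eqref{eq:tail} and \eqref{eq:inner}, both parts of Lemma~\ref{lem:local} apply to $\lambda=P/\alpha$. So
\begin{equation}\label{eq:oracleone}
\varphi^*\to1/e .
\end{equation}
Put $\tau=\log(1/(bs))\to\infty$ and $a=1/(\sqrt{\ell_-}+\sqrt{\ell_+})$.
The measure $\xi/\alpha$ contains a part with density $(1-2\varepsilon)a/(2z\sqrt{\tau+\log z})$ on $[ebs,bR/2)$.
The integrals $m_j$ of $z^je^{-z}$ over this part satisfy
\[
m_0\sim a\sqrt\tau,\qquad m_1\sim m_2\sim a/(2\sqrt\tau).
\]
Hence $m_0m_2-m_1^2\sim a^2/2$, and the efficiency is at least $(1-o(1))\,ea/\sqrt2=(1-o(1))E_0$.

Let $bs\ge c$.
Use the coordinate $t/s$ and the intensity $e^{-bt}$, and let $\xi_{os}$ be the restriction of $P$ to $\{t\le0\}$.
By \eqref{eq:tail}, $\xi_{os}/\alpha$ has density at most $2$ and second moment at most $2$, so $\M(\xi_{os})\succeq c\alpha\mathbf I$.
On $\{t>0\}$ the elemental information is bounded.
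So every design $\eta$ has $\M(\eta)\preceq\M(\xi_{os})+C\alpha\mathbf I\preceq C\,\M(\xi_{os})$.
As $\xi\ge\varepsilon\xi_{os}$, the efficiency is at least $c\varepsilon$.

Let $bR\le C$, and use the coordinate $t/R$.
By \eqref{eq:tail} for both tails and $s_\pm/R\to0$, every design has information at most $C\alpha\mathbf I$.
The two tail parts of $g$, divided by $\varepsilon\alpha$, tend to point masses at $0$ and $1$.
Again the efficiency is at least $c\varepsilon$.
Since $\varepsilon/E_0\to\infty$, we have shown that $\inf_{\B}\eff(\xi,\B)\ge(1-o(1))E_0$.

\emph{Step 2: no design does better.}
Let $\eta$ be any design and let $E'$ be its worst-case efficiency.
Let $w_-$ and $w_+=1-w_-$ be its shares on $\{t<R/2\}$ and $\{t\ge R/2\}$.
Choose $T\to\infty$ with $\log T=o(\min\ell_\pm)$, and consider the slopes $-b$ with $T/R\le b\le1/(Ts)$.
They lie in $\BB$ by \eqref{eq:tail}, and \eqref{eq:oracleone} holds uniformly for them.

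Let $t,t'$ be independent with distribution $\eta/\alpha$.
In the coordinate $z=bt$,
\[
\varphi(\eta/\alpha)^2=\tfrac12\E\big(b^2(t-t')^2e^{-b(t+t')}\big).
\]
Put $y=\max(0,-t,-t')$ and $x=t+t'+2y\ge|t-t'|$. Then
\[
\int_{T/R}^{1/(Ts)}b^2(t-t')^2e^{-b(t+t')}\,\frac{\diff b}{b}
\le e^{2y/(Ts)}\,(1+Tx/R)\,e^{-Tx/R}.
\]
By \eqref{eq:tail}, the first factor tends to one in mean, uniformly in $\eta$.
The remaining product is at most one.
It is $o(1)$ if $\max(t,t')\ge R/2$, because then $x\ge R/2$.
The range of $b$ has logarithmic length $\ell_--2\log T\sim\ell_-$. Therefore
\[
(1-o(1))\,\ell_-\,(E'/e)^2\le\int_{T/R}^{1/(Ts)}\varphi(\eta/\alpha)^2\,\frac{\diff b}b\le\frac{w_-^2}{2}+o(1).
\]
So $E'\sqrt{2\ell_-}\le ew_-+o(1)$, and by symmetry $E'\sqrt{2\ell_+}\le ew_++o(1)$.
Adding both inequalities gives $E'\le(1+o(1))E_0$.
\end{proof}

\end{document}
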